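\documentclass[10pt]{article}
\usepackage{array,amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\centerline{\Large\bf Thresholds for linear model selection:}
\vspace{4pt}
\centerline{\Large\bf how close can one get to the oracle?}
\vspace{.55cm}

\tableofcontents
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract}

In \cite{KL}, the random threshold method for selecting the non-null terms among $n$ observations is assessed by comparing its classification error with that of the best threshold in hindsight. Its behaviour at bounded signal-to-noise ratio is left open. We determine, in two settings, how close to this oracle any method can get.

Suppose first that the null terms are independent, have a known continuous distribution, and make up at least a fraction $c$ of the data, the other terms being arbitrary. We find the smallest multiple of the oracle error that can be guaranteed as $n\to\infty$, and a simple procedure which attains it. For $c=1/2$ the optimal factor is $3/(5-2^{4/3})=1.2096\ldots$ It rises to $1.3733\ldots$ if the method must be a threshold and the guarantee must hold in probability.

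Suppose next that the data are shifts of independent Gaussian noise, that $c\ge1/2$, and that each non-zero mean is at least $\alpha$ standard deviations from zero, with $\alpha>0$ fixed and known. The minimax excess error per observation is then of exact order $e^{-2\alpha\sqrt{\log n}}$ if the variance is known, and $(\log n)\,e^{-2\alpha\sqrt{\log n}}$ if it is not.

\section{Introduction}

Lavielle and Lude\~na \cite{LL} and Keller and Lavielle \cite{KL} study observations of the form
\begin{equation}\label{eq:model}
Y_i=\mu_i+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the $\varepsilon_i$ are independent and identically distributed (iid), and the indices with $\mu_i\ne0$ are to be recovered. Their random threshold (RT) procedures need neither an error level nor a model for the non-null terms. They are proved to be consistent when the smallest non-zero $|\mu_i|$ tends to infinity fast enough.

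When the signal-to-noise ratio (SNR) is bounded, errors are unavoidable, and the evidence for RT is numerical. In \cite{KL}, the number of misclassified terms is divided by that of the oracle threshold, which is chosen with knowledge of the labels. With a known null distribution, the worst average ratio observed is $1.31$ for the fixed window procedure and $1.25$ for the varying window one, against up to $6.02$ for false discovery rate control. The authors close by asking how RT compares with the oracle in large samples at constant SNR. We ask what the best possible answer to such a question could be, for any procedure.

Ratios tending to one are known in two situations. The first is that of sparse signals from a specified family \cite{Bogdan,NR}; see also \cite{ACR} for sharp minimax risks under sparsity. The second is that of a mixture whose null proportion is known, or can be estimated consistently \cite{SC}. In particular, the support line procedure of Soloff, Xiang and Fithian \cite{SXF} has excess risk of order $n^{-2/3}$ under regularity conditions, provided this proportion is estimated faster than $n^{-1/3}$. But without a model for the non-null terms the proportion is not identifiable \cite{GW}. To our knowledge, the resulting optimal ratio to the oracle has not been determined. Our first result determines it, for a known null distribution and for every lower bound $c\in(0,1)$ on the null proportion.

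With Gaussian noise in (\ref{eq:model}) the proportion is identifiable. Fourier estimators of it, and of the noise variance, are studied in \cite{Jin,CJ,KG}. The closest work is that of Carpentier and Verzelen \cite{CV}, who find the separation distances for testing the number of non-zero means up to constant factors. For means of size $\alpha$, their known variance results point to errors of the form $\exp(-K\alpha\sqrt{\log n})$, but a constant factor in the distance leaves $K$ undetermined. Our second result gives the exact order of the minimax excess classification risk, when the non-zero means are at least $\alpha$ standard deviations in size and at least half of the means are zero. It shows that an unknown variance, which \cite{LL,KL} allow for, costs a factor of order $\log n$.

Section~\ref{sec:oracle} sets up the comparison with the oracle. Arbitrary non-null terms are treated in Section~\ref{sec:arbitrary} and the Gaussian model in Section~\ref{sec:gauss}. Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendices.

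\section{Random thresholding and the oracle risk}\label{sec:oracle}

Let $I_0$ be the set of null indices, $N=|I_0|$ and $\theta=N/n$. When $|\varepsilon_i|$ has a continuous cumulative distribution function (cdf) $F_{|\varepsilon|}$, the $p$-values $P_i=1-F_{|\varepsilon|}(|Y_i|)$, $i\in I_0$, are uniform on $[0,1]$.

A \emph{selection rule} is a subset $\hat S$ of $\{1,\ldots,n\}$ computed from the data, possibly with extra randomization. Its classification error is
$$
L(\hat S)=|\hat S\cap I_0|+|I_0^c\setminus\hat S|.
$$
A \emph{threshold rule} is a selection rule of the form $\{i:P_i\le\hat t\}$. We write $L(t)$ for the error of the threshold $t$. The oracle error is
$$
L^\star=\min_{0\le t\le1}L(t).
$$

The RT procedures sort the variables $X_i=-\log P_i$ and select the $\hat k_n$ largest. The number $\hat k_n$ is chosen so that the partial sums of the subsequent terms best fit those of an ordered exponential sample. In the absence of ties they are therefore threshold rules, and this is all we shall use about them. Both versions take as input a number, $K_n$ or $\kappa_n$, which should not exceed $N$. It equals $n/2$ in the simulation study of \cite{KL}.

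\section{Results with arbitrary non-null terms}\label{sec:arbitrary}

We fix $c\in(0,1)$, which plays the part of $\kappa_n/n$, and work in the following framework.

\begin{itemize}
\item[{\bf A1}] The set $I_0$ is deterministic, and the $P_i$, $i\in I_0$, are iid uniform on $[0,1]$. The other $P_i$ are arbitrary random variables in $[0,1]$, which may depend on each other and on the null terms.
\item[{\bf A2}] $N\ge cn$.
\end{itemize}

\subsection{An example and two constants}

Let the $P_i$ be drawn from the mixture $a\,\mathcal U(0,1)+(1-a)\,\mathcal U(0,\tau)$, with $c<a<1$ and $0<\tau<1$. The null proportion may be $a$. It may equally be $c$, if part of the first component consists of very weak signals. Table~\ref{tab:example} shows that these two explanations of the same data can call for different decisions.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|c}
 & select nothing & select $P_i\le\tau$ & ratio\\
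\hline\hline
$\theta=1/2$ & $1/2$ & $\mathbf{7/18}$ & $A=9/7$\\
$\theta=4/5$ & $\mathbf{1/5}$ & $16/45$ & $B=16/9$
\end{tabular}
\caption{\label{tab:example} Expected error per observation for $c=1/2$, $a=4/5$ and $\tau=4/9$. The best decision in each row is in bold.}
\end{table}

In general, the two ratios are
\begin{equation}\label{eq:AB}
A=\frac{1-c}{a-c+(2c-a)\tau},\qquad B=\frac{a\tau}{1-a}.
\end{equation}
Committing to one decision costs a factor $\min(A,B)$ in the worst case. The best lottery between the two costs
$$
H(A,B)=\frac{AB-1}{A+B-2}=1+\Big(\frac1{A-1}+\frac1{B-1}\Big)^{-1}.
$$
Let $D_c$ be the set of $(a,\tau)\in(c,1)\times(0,1)$ for which $A>1$ and $B>1$, and define
$$
\rho(c)=\sup_{D_c}H(A,B),\qquad \bar\rho(c)=\sup_{D_c}\min(A,B).
$$
We check in Appendix~\ref{app:constants} that
\begin{equation}\label{eq:basic}
1<\rho(c)\le\bar\rho(c)<\infty,\qquad \rho(c)\ge\frac{1-c}{c},
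\end{equation}
and that
\begin{equation}\label{eq:half}
\rho(1/2)=\frac{3}{5-2^{4/3}}=1.2096\ldots,\qquad \bar\rho(1/2)=1.3733\ldots,
\end{equation}
the latter being the positive root of $8r^3=9r^2+2r+1$. We shall see that no data satisfying {\bf A1} and {\bf A2} force larger constants than these.

\subsection{A two-threshold procedure}\label{sec:procedure}

Let $F_n$ be the empirical cdf of the $P_i$. If the null proportion were $u$, a natural estimate of $L(t)/n$ would be
$$
\hat\ell_u(t)=1-u+2ut-F_n(t).
$$
Let $m_u$ be its minimum over $[0,1]$ and $t_u$ its smallest minimizer. This is the support line threshold of \cite{SXF} at level $1/(2u)$, and it is non-increasing in $u$. Our procedure computes it for the two extreme plausible values of $u$, and arbitrates between the results.

\begin{enumerate}
\item Let $\hat a$ be the largest $a\in[c,1]$ such that
\begin{equation}\label{eq:ahat}
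a(1-t)\le1-F_n(t)+n^{-1/2}\quad\mbox{for all }t\in[0,1],
\end{equation}
with $\hat a=c$ if there is none.
\item Compute $t_{\hat a}\le t_c$.
\item If $\hat a=c$, put $\hat q=1$. Otherwise let $\hat q$ be the largest $q\in[0,1]$ such that
$$
q\,\hat\ell_c(t_{\hat a})+(1-q)\,m_c\le\rho(c)\,(m_c+n^{-1/2}).
$$
\item Select every $i$ with $P_i\le t_{\hat a}$. Select each $i$ with $t_{\hat a}<P_i\le t_c$ independently with probability $1-\hat q$. Call the result $\hat S_n$.
\end{enumerate}

The \emph{threshold version} replaces $\rho(c)$ by $\bar\rho(c)$ and $[0,1]$ by $\{0,1\}$ in step 3. It returns a threshold $\hat t_n\in\{t_{\hat a},t_c\}$ and involves no randomization. Both versions take linear time once the data are sorted.

Step 1 is a confidence bound of the kind used in \cite{GW,MR}, and data-dependent levels for the support line procedure appear in \cite{SXF,MX}. That randomization can help when a parameter is only partially identified is familiar in the theory of treatment choice \cite{Stoye,Yata}. What is new here is the arbitration in step 3, and its optimality.

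\subsection{Optimality properties}

\begin{theorem}[Lower bounds on the ratio to the oracle]\label{theo:lower}
Let $c\in(0,1)$.
\begin{itemize}
\item[i)] For each $r<\rho(c)$ there is $\gamma>0$ such that, for all large $n$ and every selection rule $\hat S$, some distribution satisfying {\bf A1} and {\bf A2} has
$$
\E L(\hat S)\ge r\,\E L^\star+\gamma n.
$$
\item[ii)] For each $r<\bar\rho(c)$ there is $\gamma>0$ such that, for every threshold rule $\hat t$, some distribution satisfying {\bf A1} and {\bf A2} has
$$
\P\big(L(\hat t)\ge rL^\star+\gamma n\big)\ge\tfrac12-o(1),
$$
where the $o(1)$ term does not depend on the rule.
\end{itemize}
In both cases the $P_i$ can be taken independent, with a common bounded density for the non-null terms. In i) this density can be taken non-increasing.
\end{theorem}

When $c\ge1/2$, part ii) also holds within the shift model (\ref{eq:model}), for a known noise distribution which depends on $r$ and is a mixture of two centered Gaussians. This is shown at the end of Appendix~\ref{app:lower}.

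\begin{theorem}[Oracle inequalities with optimal constants]\label{theo:upper}
Let $c\in(0,1)$. There is a constant $K$, depending only on $c$, such that for every $n$, under {\bf A1} and {\bf A2},
\begin{eqnarray*}
\E\big(L(\hat S_n)-\rho(c)L^\star\big)_+&\le&K\big(1+\sqrt{\E L^\star}\big),\\
\E\big(L(\hat t_n)-\bar\rho(c)L^\star\big)_+&\le&K\big(1+\sqrt{\E L^\star}\big).
\end{eqnarray*}
\end{theorem}

These inequalities give guarantees both in expectation and in probability. The remainder is negligible as soon as $\E L^\star\to\infty$, however slowly, so they cover sparse and dense signals alike.

Take $c=1/2$. The ratios $1.25$ and $1.31$ of \cite{KL} were observed on Gamma alternatives with $90\%$ of null terms. By Theorem~\ref{theo:lower}, neither of them can hold with high probability under {\bf A1} and {\bf A2} alone, whether for RT or for any other threshold.

The obstacle lies partly in thresholding itself, since $\hat S_n$ does guarantee $1.21$. Thus, although the benchmark is a threshold, the best way to compete with it in probability is not to select the $k$ largest observations for some $k$. In expectation the distinction disappears: tossing a single coin for all indices in step 4 gives a threshold rule with the same expected error as $\hat S_n$.

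Finally, $\rho(c)\to\infty$ as $c\to0$ by (\ref{eq:basic}). So no finite ratio can be guaranteed without some assumption such as {\bf A2}.

\section{Results with Gaussian noise and bounded SNR}\label{sec:gauss}

The examples above use signals which cannot be told from noise. We now exclude them, by keeping the separation assumption of \cite{LL,KL} with a constant in place of their diverging sequence. Fix $c\in[1/2,1)$ and $\alpha>0$, both known.

\begin{itemize}
\item[{\bf A3}] Model (\ref{eq:model}) holds with $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, and $|\mu_i|\ge\alpha\sigma$ whenever $\mu_i\ne0$.
\end{itemize}

\subsection{A minimum distance threshold}\label{sec:mindist}

Let $\mathcal V$ be the set of probability measures $\nu$ on $\{0\}\cup\{|x|\ge\alpha\}$ with $\nu(\{0\})\ge c$. Let $G_{\sigma,\nu}$ be the cdf of $\sigma(M+Z)$, where $M\sim\nu$ and $Z\sim\mathcal N(0,1)$ are independent. Let $G_n$ be the empirical cdf of the $Y_i$, and $\Psi(y)=\P(|Z|\ge y)$.

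\begin{enumerate}
\item Choose $(\hat\sigma,\hat\nu)\in(0,\infty)\times\mathcal V$ minimizing $\|G_n-G_{\hat\sigma,\hat\nu}\|_\infty$ to within $1/n$, under the constraint $\hat\sigma=\sigma$ if the variance is known. Put $\hat\theta=\hat\nu(\{0\})$.
\item Let $\hat y\in[0,\infty]$ minimize $2\hat\theta\,\Psi(y/\hat\sigma)+n^{-1}\sharp\{i:|Y_i|<y\}$.
\item Select the indices with $|Y_i|\ge\hat y$.
\end{enumerate}

\subsection{Asymptotic properties}

Define the minimax excess risk
$$
\mathcal R_n=\inf_{\hat S}\ \sup\ \frac1n\,\E\big(L(\hat S)-L^\star\big),
$$
where the infimum is over all selection rules. For $\mathcal R_n^{\rm known}$, the supremum is over the vectors $\mu$ satisfying {\bf A2} and {\bf A3} with $\sigma=1$. For $\mathcal R_n^{\rm unknown}$, it is over all pairs $(\mu,\sigma)$ satisfying {\bf A2} and {\bf A3}.

\begin{theorem}[Distance to the oracle at bounded SNR]\label{theo:gauss}
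Let $c\in[1/2,1)$ and $\alpha>0$ be fixed. As $n\to\infty$,
$$
\mathcal R_n^{\rm known}\asymp e^{-2\alpha\sqrt{\log n}},\qquad
\mathcal R_n^{\rm unknown}\asymp(\log n)\,e^{-2\alpha\sqrt{\log n}},
$$
where the implied constants depend only on $c$ and $\alpha$. Both rates are attained by the threshold of Section~\ref{sec:mindist}.
\end{theorem}

So in this model the excess risk can be made to vanish at any fixed SNR, but no procedure makes it vanish uniformly like a power of $n$. The lower bound for unknown variance uses only two values of $\sigma$, whose ratio tends to one. Hence the factor $\log n$ remains if $\sigma$ is known to lie in a fixed interval of positive length, however short.

\section{Conclusion}\label{sec:conclusion}

We have found how far the comparison with the oracle in \cite{KL} can be pushed. With a known null distribution and arbitrary non-null terms, the limit is the constant $\rho(c)$, or $\bar\rho(c)$ for thresholds judged in probability. With Gaussian noise, at least half of the means equal to zero and a known minimal SNR, the limit is a subpolynomial rate, which depends on whether the variance is known.

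The lower bounds apply to RT, but the matching upper bounds are obtained with other procedures, and we do not claim that RT attains them. Two natural questions are left open here. One is the optimal constant for arbitrary non-null terms when the null distribution has an unknown scale. The other is whether the rates of Theorem~\ref{theo:gauss} can be attained without knowing $\alpha$.

\appendix

\section{Computation of the constants}\label{app:constants}

The set $D_c$ is not empty: take $a>\max(c,1/2)$ and $\tau$ slightly above $(1-a)/a$. On $D_c$ we have $1<H(A,B)<\min(A,B)$. The denominator of $A$ equals $(a-c)(1-\tau)+c\tau$. Hence $A\le\max\{2,(1-c)/c\}$ if $a\ge(1+c)/2$, while $B\le2/(1-c)$ otherwise. If $c<1/2$, letting $a,\tau\to1$ gives $\rho(c)\ge(1-c)/c$, and for $c\ge1/2$ this follows from $\rho(c)>1$. This proves (\ref{eq:basic}).

Let now $c=1/2$. For a given value $B>1$ we have $\tau=B(1-a)/a$, and
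$$
1-1/A=2(1-a)(1-\tau)=2\big[1+2B-(1+B)a-B/a\big].
$$
This is largest when $a^2=B/(1+B)$. Both suprema may therefore be restricted to the curve
$$
\tau=\frac a{1+a},\qquad A=\frac{1+a}{3a-1},\qquad B=\frac{a^2}{1-a^2},\qquad 2^{-1/2}<a<1.
$$
Along it $A$ decreases to $1$ and $B$ increases from $1$, so $\min(A,B)$ is largest when $A=B=r$. Eliminating $a=(r+1)/(3r-1)$ gives $(r+1)^3=r(3r-1)^2$, which is the stated cubic. Next,
$$
\frac1{A-1}+\frac1{B-1}=\frac1{1-a}+\frac1{4a^2-2}-2.
$$
This tends to infinity at both ends of the interval, and its derivative vanishes only when $(2a-1)(2a^3-1)=0$. Its minimum, at $a=2^{-1/3}$, is $(5-2^{4/3})/(2^{4/3}-2)$. This gives (\ref{eq:half}). $\square$

\section{Proof of Theorem \ref{theo:lower}}\label{app:lower}

We may assume $r\ge1$. Let $f$ be a density on $[0,1]$ with cdf $F$. For $u\le\inf f$, let $\P_u$ be the model with iid terms, each of which is null with probability $u$ and otherwise has density $(f-u)/(1-u)$. The law of the data does not depend on $u$. With
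$$
\ell_u(t)=1-u+2ut-F(t),
$$
we have $\E_uL(t)=n\ell_u(t)$. By the Glivenko--Cantelli theorem, $\sup_t|L(t)/n-\ell_u(t)|\to0$ in probability.

If $u>c$, then $\P_u(N<cn)$ is exponentially small. Conditioning on the labels thus turns a lower bound under $\P_u$ into one for some distribution satisfying {\bf A1} and {\bf A2}, up to a term $o(1)$. The examples below use $u=c$ and rest on finitely many strict inequalities, which persist when $c$ is slightly increased. It is therefore enough to prove the bounds under the models $\P_u$, $u\ge c$.

\paragraph{Part i).} Choose $(a,\tau)\in D_c$ with $H=H(A,B)>r$, and let $f=a+\frac{1-a}\tau\mathbf 1_{[0,\tau]}$. Put $u_0=f(0)/2$. The conditions $A>1$ and $B>1$ mean that $c<u_0<a$, so we can write $u_0=(1-w)c+wa$ with $0<w<1$.

Given the data, term $i$ is null with probability $u/f(P_i)$. Hence
$$
\E_uL(\hat S)=n(1-u)+\E\sum_{i\in\hat S}\Big(\frac{2u}{f(P_i)}-1\Big).
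$$
This is affine in $u$, and $f\le2u_0$. So
\begin{equation}\label{eq:bayes}
(1-w)\,\E_cL(\hat S)+w\,\E_aL(\hat S)\ge n(1-u_0).
\end{equation}
Put $x=\ell_c(\tau)$ and $y=\ell_a(0)$. Then $\E_cL^\star\le nx$, $\E_aL^\star\le ny$, $\ell_c(0)=Ax$ and $\ell_a(\tau)=By$. Since $\ell_{u_0}(0)=\ell_{u_0}(\tau)=1-u_0$,
$$
(1-w)Ax+wy=1-u_0,\qquad (1-w)x+wBy=1-u_0.
$$
Multiply these by $B-1$ and $A-1$ respectively and add, to get $(1-w)x+wy=(1-u_0)/H$. By (\ref{eq:bayes}), for $u=c$ or for $u=a$,
$$
\E_uL(\hat S)-r\,\E_uL^\star\ge n(1-u_0)(1-r/H).
$$

\paragraph{Part ii).} It suffices to find $f$, $a>c$, $t_0$ and $\gamma>0$ such that
\begin{equation}\label{eq:split}
\ell_c\ge r\min\ell_c+2\gamma\ \mbox{ on }[0,t_0],\qquad
\ell_a\ge r\min\ell_a+2\gamma\ \mbox{ on }(t_0,1].
\end{equation}
Indeed $\hat t$ has the same law under $\P_c$ and $\P_a$, and it falls in one of the two intervals with probability at least $1/2$.

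If $r<(1-c)/c$, take $f=1$ and $a=1$. Then $\ell_1(t)=t$, $\ell_c(t)\ge1-c-t$ and $\ell_c(1)=c$. So (\ref{eq:split}) holds with $t_0=2\gamma=(1-c-rc)/2$.

Otherwise choose $(a,\tau)\in D_c$ with $\min(A,B)>r$. As $A>(1-c)/c$, we have $a<2c$. Take $f=a+\frac{1-a}\beta\mathbf 1_{[\tau-\beta,\tau]}$ and $t_0=\tau-\beta$. For $t\le t_0$,
$$
\ell_c(t)=1-c+(2c-a)t\ge1-c=A\,\ell_c(\tau).
$$
For $t>t_0$, we have $\ell_a(t)\ge at\ge B\,\ell_a(0)-a\beta$. So (\ref{eq:split}) holds for small $\beta$. $\square$

\paragraph{Part ii) in the shift model.} Let $c\ge1/2$, and keep $(a,\tau)$ as above. Take the noise distribution $(1-\tau)\mathcal N(0,1)+\tau\mathcal N(0,M^4)$. Let the $\mu_i$ be iid, equal to $0$, $n^{-2}$ and $M$ with probabilities $u$, $a-u$ and $1-a$. The laws of the data for $u=c$ and $u=a$ are within $O(1/n)$ in total variation. Also $L(t)/n\to\ell_u(t)$ uniformly, where $F$ is now the cdf of $P_i$ for $u=a$.

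As $M\to\infty$, the law of the $p$-value of $M+\varepsilon_i$ tends to $\tau\,\mathcal U(0,\tau)+(1-\tau)\delta_\tau$. So for a large fixed $M$ we have $F(t)\le t+\beta$ on $[0,\tau-\beta]$, and $F(\tau+\beta)\ge a\tau+1-a-\beta$. It follows that $\ell_c\ge1-c-\beta$ on $[0,\tau-\beta]$, and that $\min\ell_c\le(1-c)/A+3\beta$. We still have $\ell_a(t)\ge at$ and $\ell_a(0)=1-a$, so (\ref{eq:split}) holds for small $\beta$. $\square$

\section{Proof of Theorem \ref{theo:upper}}\label{app:upper}

We treat both versions together. Write $\rho=\rho(c)$, and let $r$ be $\rho$ for the first version and $\bar\rho(c)$ for the threshold version. Constants $K$ depend only on $c$.

\subsection{The deterministic step}

\begin{lemma}\label{lem:game}
Suppose $\hat a>c$. Then $\hat q$ is well defined, and for all $u\in[c,\hat a]$ and $t\in[0,1]$,
\begin{equation}\label{eq:game}
\hat q\,\hat\ell_u(t_{\hat a})+(1-\hat q)\,\hat\ell_u(t_c)\le r\big(\hat\ell_u(t)+n^{-1/2}\big).
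\end{equation}
Moreover, if $\hat q<1$ then $(\rho-1)(\hat a-c)\le m_{\hat a}$.
\end{lemma}

\paragraph{Proof.} Write $a=\hat a$, $d=a-c$, $x=m_c+n^{-1/2}-d$ and $y=\max(m_a,0)$. From (\ref{eq:ahat}) and $m_a\le\hat\ell_a(0)\le1-a$, we get
$$
x\ge(2c-a)t_c,\qquad y\le m_a+n^{-1/2},\qquad y\le1-a.
$$
In particular $x+d\ge0$. As $\hat\ell_a(t)-\hat\ell_c(t)=d(2t-1)$, we also have $\hat\ell_c(t_a)\le y+d$ and $\hat\ell_a(t_c)\le x+2dt_c$. We claim that some allowed value of $q$ satisfies
\begin{equation}\label{eq:two}
q(y+d)+(1-q)(x+d)\le r(x+d),\qquad qy+(1-q)(x+2dt_c)\le ry.
\end{equation}

If $y+d\le\rho(x+d)$, take $q=1$. This covers the case $a\ge2c$ by (\ref{eq:basic}), since then $x+d\ge c$ and $y+d\le1-c$. So assume
\begin{equation}\label{eq:hard}
a<2c,\qquad y+d>\rho(x+d).
\end{equation}
Then $y>x\ge0$, so $a<1$. Put
$$
A_0=\frac{y+d}{x+d},\qquad B_0=\frac{ax}{(2c-a)y}.
$$
Since $t_c\le x/(2c-a)$, we have $x+2dt_c\le B_0y$. If $B_0\le1$, take $q=0$. If $B_0>1$, put $\lambda=(1-a)/y\ge1$ and $\tau=\lambda x/(2c-a)>0$. For this pair $(a,\tau)$, formulas (\ref{eq:AB}) give
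$$
B=B_0,\qquad A=\frac{\lambda y+d}{\lambda x+d}\ge A_0>\rho.
$$
As $A>(1-c)/c$, we must have $\tau<1$. Thus $(a,\tau)\in D_c$, so that $H(A_0,B_0)\le\rho$ and $\min(A_0,B_0)\le\bar\rho(c)$. Now (\ref{eq:two}) holds as soon as $1+q(A_0-1)\le r$ and $1+(1-q)(B_0-1)\le r$. In the first version, take $q=(B_0-1)/(A_0+B_0-2)$, which makes both left sides equal to $H(A_0,B_0)$. In the threshold version, take $q=1$ if $A_0\le B_0$ and $q=0$ otherwise. This proves the claim.

By the first inequality in (\ref{eq:two}), $\hat q$ exists and $\hat q\ge q$. Inequality (\ref{eq:game}) holds for $u=c$ by the definition of $\hat q$. It holds for $u=a$ by the second inequality in (\ref{eq:two}), since $\hat\ell_a(t_a)\le\hat\ell_a(t_c)$. Both sides are affine in $u$, so it holds in between. Finally, $\hat q<1$ forces (\ref{eq:hard}), and then $m_a=y>(\rho-1)d$. $\square$

\subsection{Fluctuations of the null terms}

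Let $V(t)$ be the number of null $P_i\le t$. Then
\begin{equation}\label{eq:identity}
L(t)=n\hat\ell_u(t)+2\big(V(t)-nut\big)+n(u-\theta).
\end{equation}
We use a standard line-crossing bound: for $\lambda>0$ and $x>0$,
\begin{equation}\label{eq:ville}
\P\Big(\sup_t\,\big(V(t)-\lambda Nt\big)\log\lambda>x\Big)\le e^{-x}.
\end{equation}
To see this, note that only $t<\min(1,1/\lambda)$ can contribute. On that range,
$$
M_t=\lambda^{V(t)}\Big(\frac{1-\lambda t}{1-t}\Big)^{N-V(t)}
$$
is a product of $N$ independent martingales with mean one. Moreover
$$
\log M_t=N\,{\rm kl}(\lambda t,t)+\big(V(t)-\lambda Nt\big)\log\frac{\lambda(1-t)}{1-\lambda t},
$$
where ${\rm kl}\ge0$ is the Kullback--Leibler divergence between Bernoulli laws. The last logarithm has the sign of $\log\lambda$ and at least its modulus. So (\ref{eq:ville}) follows from the maximal inequality for non-negative martingales.

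If $\theta-\hat a>v>0$, then $a=\theta-v$ violates (\ref{eq:ahat}). Hence $N-V(t)<(1-v/\theta)N(1-t)-\sqrt n$ for some $t$. Applying (\ref{eq:ville}) to the variables $1-P_i$, with $\lambda=1-v/\theta$, gives $\P(\theta-\hat a>v)\le e^{-v\sqrt n}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that $\P(\sup_t|V(t)-Nt|>x\sqrt N)\le2e^{-2x^2}$. Therefore
$$
W=\frac1n\sup_t|V(t)-Nt|+(\theta-\hat a)_++n^{-1/2}
\quad\mbox{satisfies}\quad \E W^2\le K/n.
$$

\subsection{End of the proof}

Let $\bar L=\hat qL(t_{\hat a})+(1-\hat q)L(t_c)$, and let $t^\star$ be an oracle threshold. For $u=\min(\theta,\hat a)$, identity (\ref{eq:identity}) gives $|L(t)-n\hat\ell_u(t)|\le2nW$ for all $t$. We apply (\ref{eq:game}) at $t^\star$, or the definition of $t_c$ if $\hat a=c$, and obtain
\begin{equation}\label{eq:crude}
\bar L\le rL^\star+5r\,nW.
\end{equation}

This must be improved when $L^\star$ is small. Let $\delta\in(0,c/4)$ be a constant to be chosen, and let $\Omega=\{L^\star\le\delta n,\ W\le\delta\}$. On $\Omega$ we have $Nt^\star\le V(t^\star)+\delta n\le2\delta n$, so $t^\star\le1/2$. Also
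$$
1-F_n(t^\star)+n^{-1/2}\le\theta(1-t^\star)+W+L^\star/n\le\theta(1-t^\star)+2\delta.
$$
It follows that $|\hat a-\theta|\le4\delta$, and then that $m_{\hat a}\le\hat\ell_{\hat a}(t^\star)\le7\delta$. By the last assertion of Lemma~\ref{lem:game}, each threshold $t_u$ with positive weight in $\bar L$ therefore has
$$
|u-\theta|\le K_0\delta,\qquad K_0=4+7/(\rho-1).
$$

Let $\Xi=\sup_t(|V(t)-Nt|-\delta Nt)$. By (\ref{eq:ville}) with $\lambda=1\pm\delta$, we have $\E\,\Xi\le K/\delta$. Furthermore $Nt\le2(V(t)+\Xi)\le2(L(t)+\Xi)$. So for $u$ as above and all $t$,
$$
2|V(t)-nut|\le\beta L(t)+(2+\beta)\Xi,\qquad\beta=4\delta(1+K_0/c).
$$
Since $\hat\ell_u(t_u)\le\hat\ell_u(t^\star)$, identity (\ref{eq:identity}) yields
$$
L(t_u)-L^\star\le\beta\big(L(t_u)+L^\star\big)+2(2+\beta)\Xi.
$$
Fix $\delta$ so small that $\beta\le(\rho-1)/(\rho+1)$. Then $\bar L\le\rho L^\star+K\Xi$ on $\Omega$.

Outside $\Omega$, we have $nW\le W\sqrt{nL^\star/\delta}+nW^2/\delta$. By (\ref{eq:crude}) and the Cauchy--Schwarz inequality,
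$$
\E(\bar L-rL^\star)_+\le K\big(1+\sqrt{\E L^\star}\big).
$$
In the threshold version $L(\hat t_n)=\bar L$, and we are done. In the first version, given the data, $L(\hat S_n)$ is a sum of independent Bernoulli variables with total mean $\bar L$. Hence $\E|L(\hat S_n)-\bar L|\le\sqrt{\E\bar L}\le K(1+\sqrt{\E L^\star})$. $\square$

\section{Proof of the upper bounds in Theorem \ref{theo:gauss}}\label{app:gaussupper}

From now on $n$ is large, $\varphi$ is the $\mathcal N(0,1)$ density, and
$$
T=\sqrt{\log n},\qquad\eta=e^{-\alpha T}.
$$
The letters $K$ and $k$ denote large and small positive constants depending only on $c$ and $\alpha$. If $w^2=z^2-\alpha^2$, then $2({\rm Im}\,w)^2=|z^2-\alpha^2|+\alpha^2-{\rm Re}\,z^2$. The triangle inequality gives, for any $\alpha>0$,
\begin{equation}\label{eq:im}
|{\rm Im}\,z|\le|{\rm Im}\,w|\le|{\rm Im}\,z|+\alpha.
\end{equation}

\subsection{Stability of the null parameters}

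\begin{lemma}\label{lem:modulus}
Let $\nu_1,\nu_2\in\mathcal V$ and $\sigma_2^2=(1+s)\sigma_1^2$ with $s\ge0$. Suppose that $\|G_{\sigma_1,\nu_1}-G_{\sigma_2,\nu_2}\|_\infty\le3/(\eta\sqrt n)$. Then
$$
s\le K\eta,\qquad|\nu_1(\{0\})-\nu_2(\{0\})|\le K(\eta+Ts).
$$
\end{lemma}

\paragraph{Proof.} By scaling, assume $\sigma_1=1$. Put $b=T-3\alpha-4/\alpha$ and consider the entire functions
$$
h_1(z)=\frac{\cos(b\sqrt{z^2-\alpha^2})}{\cosh(\alpha b)}\Big(\frac{\sin(z/\alpha)}{z/\alpha}\Big)^2,\qquad
h_2(z)=h_1(z)\sin^2(z/\alpha).
$$
The first factor of $h_1$ is the classical limit of Chebyshev polynomials used in antenna design \cite{Maas}.

By (\ref{eq:im}), $|h_j(x+iv)|\le Ke^{(T-3\alpha)|v|}/(1+x^2)$. Cauchy's estimate on circles of radius $1/T$ gives the same bound for $h_j'$, with an extra factor $T$. So $g_j(y)=\E h_j(y+iZ)$ satisfies $\|g_j'\|_1\le KTe^{(T-3\alpha)^2/2}$. By the mean value property and the rotation invariance of the planar Gaussian law, $g_j*\varphi=h_j$. We integrate $g_j$ against $G_{\sigma_1,\nu_1}-G_{\sigma_2,\nu_2}$, by parts. With $M_1\sim\nu_1$ and $M_2\sim\nu_2$ independent of $Z$, this gives
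\begin{equation}\label{eq:test}
\big|\E h_j(M_1)-\E h_j(M_2+\sqrt sZ)\big|\le KT\eta^2\le K\eta,\qquad j=1,2.
\end{equation}

On the real line, $|h_1|\le1$, and $h_1\ge0$ on $[-\alpha,\alpha]$. Furthermore
$$
|h_1(x)|\le K\eta\ \mbox{ for }|x|\ge\alpha-T^{-2},\qquad h_1(x)\ge1-KTx^2\ \mbox{ for all }x.
$$
The last bound holds because the first factor of $h_1$ is at least $e^{-bx^2/\alpha}$ on $[-\alpha,\alpha]$. We now use (\ref{eq:test}) three times.

First, $\E h_1(M_1)\ge c-K\eta$, while $\E h_1(M_2+\sqrt sZ)\le K\eta+2\alpha/\sqrt{2\pi s}$. Hence $s\le K$.

Second, $\E h_2(M_1)\le K\eta$. We have $h_2\ge-K\eta$ everywhere, and $h_2(x)\ge kx^2$ for $|x|\le k/\sqrt T$. Since $\P(M_2=0)\ge c$,
$$
K\eta\ge\E\big[sZ^2\mathbf 1_{\{\sqrt s|Z|\le k/\sqrt T\}}\big]\ge k\,s\min\{1,(sT)^{-3/2}\}.
$$
If $sT>1$, the right side is at least $kT^{-3/2}$ because $s\le K$, which is impossible for large $n$. So $s\le K\eta$.

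Third, $\E h_1(M_1)=\nu_1(\{0\})+O(\eta)$. Since $\P(\sqrt s|Z|>T^{-2})\le3s^2T^8=O(\eta)$, we also have $\E h_1(M_2+\sqrt sZ)=\nu_2(\{0\})+O(\eta+Ts)$. $\square$

\subsection{From the parameters to the risk}

Rescale so that $\sigma=1$. Let $\nu\in\mathcal V$ be the empirical law of the $\mu_i$, and $\xi=\|G_n-G_{1,\nu}\|_\infty$. Symmetrization and Doob's inequality give $\E\xi^2\le K/n$; only independence is needed for this. So $\xi\le1/(\eta\sqrt n)$ outside an event of probability $K\eta^2$, whose contribution to the excess risk is at most $K\eta^2$. On the remaining event, Lemma~\ref{lem:modulus} gives
$$
|\hat\theta-\theta|+|\hat\sigma-1|\le K\Delta,
$$
where $\Delta=\eta$ if the variance is known and $\Delta=T\eta$ otherwise.

Let $n\,r(y)$ be the expected error of the fixed rule $\{i:|Y_i|\ge y\}$. By the same maximal inequality, the largest deviation over $y$ of the error from its expectation has mean $O(\sqrt n)$. Since $n^{-1/2}=o(\eta^2)$, it suffices to show that $r(\hat y)-\min r\le K(\Delta^2+\xi)$.

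We have
$$
r'(y)=2\varphi(y)\big(\Lambda(y)-\theta\big),\qquad
\Lambda(y)=\int_{x\ne0}e^{-x^2/2}\cosh(xy)\,\nu(dx).
$$
The function $\Lambda$ is convex and non-decreasing on $[0,\infty)$. As $c\ge1/2$, we have $\theta-\Lambda(0)\ge(1-e^{-\alpha^2/2})/2$. Let $y_0$ solve $\Lambda(y_0)=\theta$, with $y_0=\infty$ if $\theta=1$. Then $r'(y)$ has the sign of $y-y_0$, and by convexity
$$
|r'(y)|\ge k\,\varphi(y)\,|y/y_0-1|.
$$

The criterion minimized by $\hat y$ is within $2\xi$ of $\theta+r(y)+e(y)$, where $e(y)=2\hat\theta\Psi(y/\hat\sigma)-2\theta\Psi(y)$. This function satisfies $|e'(y)|\le K\Delta\varphi(y)e^{y^2/8}$. Let $I$ be the interval between $\hat y$ and $y_0$, and $E=\{y\ge0:|e'(y)|>|r'(y)|/2\}$. Then
$$
r(\hat y)-r(y_0)=\int_I|r'|\le\int_I|e'|+4\xi\le\frac12\int_I|r'|+\int_E|e'|+4\xi.
$$
It remains to check that $\int_E|e'|\le K\Delta^2$. On $E$ we have $|y/y_0-1|\le K_1\Delta e^{y^2/8}$ for a constant $K_1$. Where $K_1\Delta e^{y^2/8}>1/2$, we have $|e'(y)|\le K\Delta^2\varphi(y)e^{y^2/4}$, whose integral is $O(\Delta^2)$. On the rest of $E$ we have $y_0\le2y$, so that $|y-y_0|\le2K_1\Delta ye^{y^2/8}$. This part meets $[j-1,j]$ in a set of length at most $4K_1\Delta je^{j^2/8}$. Its contribution is thus at most $K\Delta^2\sum_{j\ge1}je^{j^2/4}\varphi(j-1)=O(\Delta^2)$. $\square$

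\section{Proof of the lower bounds in Theorem \ref{theo:gauss}}\label{app:gausslower}

We construct two priors under which the data have nearly the same law, but whose null proportions differ by about $\eta$, or by about $T\eta$ when the variance is allowed to change.

\subsection{Signed measures given by residues}

Put now $b=T+1$, $\alpha'=\alpha+1/T$, and
$$
Q(z)=w\sin(bw),\qquad w^2=z^2-\alpha'^2.
$$
This is an even entire function. Its zeros are simple and form the set
$$
\mathcal Z=\big\{\pm\sqrt{\alpha'^2+(j\pi/b)^2}:\ j=0,1,\ldots\big\},
$$
on which $|Q'(\zeta)|\ge b|\zeta|$. For real $v$ we have $Q(iv)=-u\sinh(bu)$, with $u=\sqrt{\alpha'^2+v^2}$. Hence
\begin{equation}\label{eq:Q}
-Q(0)\asymp1/\eta,\qquad Q(iv)/Q(0)-1\asymp Tv^2\quad\mbox{for }|v|\le1/T.
\end{equation}

Let $\omega$ be the probability measure on $\mathcal Z$ with weights proportional to $\zeta^{-2}$, so that $\omega(\{\zeta\})\asymp1/(b\zeta^2)$. Consecutive positive zeros are at most $\pi/b$ apart. Therefore
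\begin{equation}\label{eq:tail}
\omega*\varphi(y)\ge k/(1+y^2).
\end{equation}

For $0<|v|\le1/T$, consider the odd meromorphic functions
$$
R_*(z)=\frac1{zQ(z)},\qquad R_v(z)=\frac{v^2Q(iv)}{z^2+v^2}\,R_*(z).
$$
Let $\pi_*$ and $\pi_v$ be the symmetric signed measures on $\{0\}\cup\mathcal Z$ whose atoms are the residues of these functions. Thus $\pi_*(\{0\})=1/Q(0)$ and $\pi_v(\{0\})=Q(iv)/Q(0)$, while on $\mathcal Z$
\begin{equation}\label{eq:dom}
|\pi_*|\le K\omega,\qquad|\pi_v|\le Kv^2\eta^{-1}\omega.
\end{equation}

\begin{lemma}\label{lem:residues}
The total masses of $\pi_*$ and $\pi_v$ are $0$ and $1$ respectively. For all real $y$,
$$
|\pi_**\varphi(y)|\le\frac{Ke^{-b^2/2}}{1+y^2},\qquad
|\pi_v*\varphi(y)-{\rm Re}\,\varphi(y-iv)|\le\frac{v^2}\eta\,\frac{Ke^{-b^2/2}}{1+y^2}.
$$
\end{lemma}

\paragraph{Proof.} The only non-real poles are those of $R_v$ at $\pm iv$, each with residue $-1/2$. Consider the squares with vertices $(\pm1\pm i)(j+\frac12)\pi/b$, with $j\to\infty$ and $n$ fixed. On their boundaries we may take $w=z+o(1)$, so $|\sin(bw)|\ge1/2$ and both functions are $O(|z|^{-2})$. The residues of each function therefore sum to zero, which gives the total masses.

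The two expressions to be bounded are the sums of the residues of $\varphi(y-z)R_*(z)$ and of $\varphi(y-z)R_v(z)$. Intersect the same squares with the strip $|{\rm Im}\,z|\le b$. The vertical sides contribute nothing in the limit, which leaves integrals along the lines $z=x\pm ib$. On these lines $|\sin(bw)|\ge\sinh(b^2)$ by (\ref{eq:im}), and
$$
|zw|\ge k(1+x^2),\qquad|\varphi(y-z)|=e^{b^2/2}\varphi(y-x),\qquad|R_v|\le Kv^2\eta^{-1}|R_*|.
$$
We conclude using $\int\varphi(y-x)(1+x^2)^{-1}dx\le K/(1+y^2)$. $\square$

\subsection{The two priors}

Fix $\theta_2=(1+c)/2$, and a small constant $k_0>0$. In model $j=1,2$ the $\mu_i$ are iid and equal to zero with probability $\theta_j$, and the $Y_i$ have density $f_j$. The noise variance is $1$ in model 1 and $1-s$ in model 2. We write $\varphi_s$ for the $\mathcal N(0,1-s)$ density, and compare both models with
$$
f=\theta_2\varphi_s+(1-\theta_2)\,\omega*\varphi.
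$$

\paragraph{Known variance.} Take $s=0$. In model 2, the law of $\mu_i$ is $\theta_2\delta_0+(1-\theta_2)\omega$, so that $f_2=f$. In model 1, we subtract $k_0\pi_*$ from this law. The result is a probability measure, by (\ref{eq:dom}) and Lemma~\ref{lem:residues}. By (\ref{eq:Q}), $\theta_1-\theta_2\asymp\eta$. By Lemma~\ref{lem:residues} and (\ref{eq:tail}), $|f_1-f|\le Ke^{-b^2/2}f$.

\paragraph{Unknown variance.} Take $s=k_0\eta$, and let $U$ have the law of $\sqrt sZ$ conditioned on $\sqrt s|Z|\le1/T$. This conditioning is negligible, because $1/(sT^2)$ grows exponentially in $T$:
\begin{equation}\label{eq:trunc}
\E\big[e^{sZ^2/2}\mathbf 1_{\{\sqrt s|Z|>1/T\}}\big]=o(1/n).
\end{equation}

In model 2, a non-zero mean is distributed as $\zeta+U$, with $\zeta\sim\omega$ independent of $U$. Its modulus is at least $\alpha$, as {\bf A3} requires. Without the conditioning we would have $f_2=f$, so $\|f_2-f\|_1=o(1/n)$.

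In model 1, the law of $\mu_i$ is $\theta_2\,\E\pi_U+(1-\theta_2)\omega$. For small $k_0$ this is a probability measure, by (\ref{eq:dom}) and Lemma~\ref{lem:residues}. By (\ref{eq:Q}),
$$
\theta_1-\theta_2\asymp T\,\E U^2\asymp T\eta.
$$
Taking Fourier transforms shows that $\E\varphi(y-i\sqrt sZ)=\varphi_s(y)$. Since $\|\varphi(\cdot-iv)\|_1=e^{v^2/2}$, it follows from (\ref{eq:trunc}) that $\|\E\varphi(\cdot-iU)-\varphi_s\|_1=o(1/n)$. So by Lemma~\ref{lem:residues} and (\ref{eq:tail}), $f_1-f=e_1+e_2$, with $|e_1|\le Ke^{-b^2/2}f$ and $\|e_2\|_1=o(1/n)$.

\medskip

The same decomposition holds for known variance, with $e_2=0$. Now $(\sqrt{f_1}-\sqrt f)^2\le4e_1^2/f+2|e_2|$ and $ne^{-b^2}\to0$. Hence in both cases
\begin{equation}\label{eq:hell}
\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2=o(1/n).
\end{equation}
The total variation distance between the laws of the two samples thus tends to zero.

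\subsection{End of the proof}

Put $\Delta=\theta_1-\theta_2$, and note that $s=o(\Delta)$. Define
$$
d_1=f_1-2\theta_1\varphi,\qquad d_2=f_2-2\theta_2\varphi_s.
$$
In model $j$, the Bayes rule selects $i$ when $d_j(Y_i)>0$. The prior is symmetric, so the likelihood ratio is a mixture of hyperbolic cosines, and this rule is a threshold on $|Y_i|$. Its expected error is therefore at least $\E_jL^\star$. Consequently, for any selection rule,
\begin{equation}\label{eq:excess}
\E_j\big(L(\hat S)-L^\star\big)\ge\sum_i\E_j\Big[\frac{|d_j(Y_i)|}{f_j(Y_i)}\,\mathbf 1\{\hat S\mbox{ and the Bayes rule differ at }i\}\Big].
\end{equation}

The functions $f_j$ and $d_j$ are bounded and Lipschitz, uniformly in $n$. By (\ref{eq:hell}), $\|f_1-f_2\|_1=O(n^{-1/2})$, so $\|f_1-f_2\|_\infty=O(n^{-1/4})=o(\Delta)$. It follows that $d_2-d_1=2\Delta\varphi+o(\Delta)$ uniformly.

The sum $d_1+d_2$ is negative at $0$, because $\theta_2>1/2$. It is positive at a large fixed point, by (\ref{eq:tail}). So it vanishes somewhere in a fixed compact set, and there $d_2=-d_1\ge k\Delta$. Hence there is an interval $J$ of length $k\Delta$ on which $d_1\le-k\Delta$, $d_2\ge k\Delta$ and $\min(f_1,f_2)\ge k$. Adding (\ref{eq:excess}) for $j=1,2$ gives
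\begin{eqnarray*}
\sum_{j=1}^2\E_j\big(L(\hat S)-L^\star\big)
&\ge&k\Delta\sum_i\big[\P_1(Y_i\in J,\ i\in\hat S)+\P_2(Y_i\in J,\ i\notin\hat S)\big]\\
&\ge&k\Delta\,n\int_J\min(f_1,f_2)\int\min\big(f_1^{\otimes(n-1)},f_2^{\otimes(n-1)}\big)\\
&\ge&k\,n\Delta^2.
\end{eqnarray*}
Under both priors {\bf A3} holds, and {\bf A2} fails with exponentially small probability. So $\mathcal R_n\ge k\Delta^2$, where $\Delta\asymp\eta$ for known variance and $\Delta\asymp T\eta$ for unknown variance. $\square$

\begin{thebibliography}{99}

\bibitem{ACR} K. Abraham, I. Castillo and E. Roquain. Sharp multiple testing boundary for sparse sequences. {\em Ann. Statist.} 52, 2024. arXiv:2109.13601.

\bibitem{Bogdan} M. Bogdan, A. Chakrabarti, F. Frommlet and J. K. Ghosh. Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. {\em Ann. Statist.} 39, 2011.

\bibitem{CJ} T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. {\em Ann. Statist.} 38, 2010.

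\bibitem{CV} A. Carpentier and N. Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. {\em Ann. Statist.} 47, 2019. arXiv:1703.00167.

\bibitem{GW} C. Genovese and L. Wasserman. A stochastic process approach to false discovery control. {\em Ann. Statist.} 32, 2004.

\bibitem{Jin} J. Jin. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. {\em J. R. Stat. Soc. B} 70, 2008.

\bibitem{KL} M. Keller and M. Lavielle. Random threshold for linear model selection, revisited. {\em Statistics and Its Interface} 5, 263--275, 2012. arXiv:1010.5389.

\bibitem{KG} S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

\bibitem{LL} M. Lavielle and C. Lude\~na. Random thresholds for linear model selection. {\em ESAIM Probab. Stat.} 12, 173--195, 2008.

\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Ann. Probab.} 18, 1990.

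\bibitem{MR} N. Meinshausen and J. Rice. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. {\em Ann. Statist.} 34, 2006.

\bibitem{MX} S. Mostow and D. Xiang. Adaptive procedures for boundary FDR control. arXiv:2603.26955, 2026.

\bibitem{NR} P. Neuvial and E. Roquain. On false discovery rate thresholding for classification under sparsity. {\em Ann. Statist.} 40, 2572--2600, 2012.

\bibitem{SXF} J. A. Soloff, D. Xiang and W. Fithian. The edge of discovery: controlling the local false discovery rate at the margin. {\em Ann. Statist.} 52, 2024. arXiv:2207.07299.

\bibitem{Stoye} J. Stoye. Minimax regret treatment choice with covariates or with limited validity of experiments. {\em J. Econometrics} 166, 2012.

\bibitem{SC} W. Sun and T. T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. {\em J. Amer. Statist. Assoc.} 102, 2007.

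\bibitem{Maas} G. J. van der Maas. A simplified calculation for Dolph--Tchebycheff arrays. {\em J. Appl. Phys.} 25, 1954.

\bibitem{Yata} K. Yata. Optimal decision rules under partial identification. arXiv:2111.04926, 2021.

\end{thebibliography}

\end{document}
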